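# Accuracy, Stability and Gain of Switching Affine Oscillators: The Exact Order of the Number of Regions for Generic Analytic Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many polyhedral regions an autonomous continuous switching affine system needs in order to reproduce a given oscillation as a stable limit cycle. The target is a generic real-analytic simple cycle in $\mathbb R^n$, $n\ge2$. The model must have Lipschitz constant at most $L$ and a limit cycle of the same period with error at most $\varepsilon$. This cycle may not run along a switching boundary, and it must be locally exponentially stable with a prescribed rate and a fixed, sufficiently large overshoot constant. For small $\varepsilon$ and all sufficiently large $L$, the least number of regions has the order
$$\varepsilon^{-1/(n+2)}+(L^2\varepsilon)^{-1/3}.$$
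This order is attained by models in which almost every initial state converges to the limit cycle. No external signal or additional state is used, and the cycle may be knotted. In particular, stability limits the approximation order to three in every dimension if $L$ is bounded. The best order $n+2$ is reached with $N$ regions exactly if $L$ grows at least like $N^{(n-1)/2}$.

## 1 Introduction

Switching affine systems are attractive models of nonlinear oscillators, because their trajectories and monodromy matrices are composed of matrix exponentials. The effort of identifying and analyzing such a model grows with the number of its regions. A basic question is therefore how many regions are needed for a given accuracy, and how much of this number is spent on stability.

Kai and Masuda [1] synthesized planar systems with stable polygonal cycles. Hanke, Liu and Stursberg [2,3] fit continuous switching affine systems to cycles in any dimension. They obtain global stability from the contraction criterion of [4], together with an external periodic signal. Their partition requires a cycle which winds around a center without strong twisting, and their optimization problem carries no guarantee of feasibility or accuracy. They also report that the stability constraints considerably worsen the fit. This leaves open whether the loss is due to the chosen certificate or to switching affine models as such.

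Related work does not settle this question. Hybridization [5,6] interpolates a vector field with second-order accuracy, which takes of the order of $\varepsilon^{-n/2}$ cells on a uniform mesh. Continuous-time piecewise linear networks are fitted to data and analyzed for limit cycles in [7], and autonomous ReLU flows interpolating finitely many data are constructed in [8]. To the author's knowledge, no matching upper and lower bounds on the number of regions needed for a stable limit cycle are known, even in the plane.

The present paper gives such bounds for autonomous continuous models and generic analytic cycles (Theorem 1). Autonomous models are considered because they retain the free phase of a self-sustained oscillator, which a periodically forced contractive model loses. The result shows that, for these models, the conflict between stability and accuracy is independent of any certificate.

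The cause is simple. Within a region, $\dot x=Ax+b$ implies $x^{(3)}=A\ddot x$, so the acceleration solves the variational equation, as the velocity does. If the acceleration did not jump at the switchings, the cycle would have a second Floquet multiplier equal to one. Stability thus requires jumps of the acceleration, and these cause a deviation from the smooth target.

Two tools of the construction have known antecedents. The use of nonlinear parameters to raise the order of Hermite interpolation is familiar from geometric design [9], and almost global convergence by means of Morse functions without spurious minima is the idea of navigation functions [10].

Section 2 states the problem and the main result. Section 3 contains the synthesis. Section 4 proves the lower bounds and gives examples, and Section 5 concludes.

## 2 Problem Description

Let $n\ge2$, and let $\gamma:\mathbb R/T\mathbb Z\to\mathbb R^n$ be real-analytic and injective with $\dot\gamma\neq0$. Its image is denoted by $\Gamma$. Every limit cycle of an analytic vector field is of this kind.

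A *model* with $N$ regions is a system
$$\dot x=f(x),\qquad f(x)=A_ix+b_i\ \text{ for }x\in P_i,\quad i\in\{1,\dots,N\},\tag{1}$$
where $f$ is continuous and the closed convex polyhedra $P_i$ cover $\mathbb R^n$ and have nonempty, disjoint interiors. Continuity is also required in [3] (Condition 1 there). The *gain* of the model is $\max_i\|A_i\|$, which is the Lipschitz constant of $f$. Norms are Euclidean unless indicated otherwise.

**Definition 1 (Approximating Cycle).** A nonconstant $T$-periodic solution $x^*$ of (1), with image $\Gamma^*$, is an *$\varepsilon$-approximation* if $|x^*(t)-\gamma(t)|\le\varepsilon$ for all $t$. It is *regular* if $f$ is differentiable at $x^*(t)$ for almost every $t$. $\square$

A cycle which meets the switching boundaries finitely often per period is regular.

**Definition 2 (Stability).** A regular cycle is *$(K,\lambda)$-stable* if all solutions starting in some neighborhood of $\Gamma^*$ satisfy
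$$\operatorname{dist}(x(t),\Gamma^*)\le Ke^{-\lambda t}\operatorname{dist}(x(0),\Gamma^*),\qquad t\ge0.\tag{2}$$
It is *almost globally stable* if, in addition, the solution from almost every initial state converges to $\Gamma^*$. $\square$

**Remark 1.** Convergence from every initial state is impossible for a stable cycle of (1). The flow would carry a disk spanning $\Gamma^*$ into a tubular neighborhood, in which $\Gamma^*$ is not contractible. $\square$

Let $W_m(t):=[\dot\gamma(t),\dots,\gamma^{(m)}(t)]$ and $W:=W_n$. The zeros of $\det W$ are called *flat times*. For $n=2$, they are the zeros of the curvature.

**Assumption 1.** All zeros of $\det W$ are simple, and $\gamma$ is not a solution of a single affine system.

By jet transversality, this assumption is open and dense in the $C^{n+2}$ topology.

For fixed $K$ and $\lambda$, let $N(\varepsilon,L)$ be the least number of regions of a model of gain at most $L$ which has a $(K,\lambda)$-stable and almost globally stable $\varepsilon$-approximation.

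**Theorem 1.** *Let Assumption 1 hold and let $\lambda>0$. There is a $K_0$ such that, for each $K\ge K_0$, positive constants $c,C,\varepsilon_0,L_0$ exist with*
$$c\left(\varepsilon^{-\frac1{n+2}}+(L^2\varepsilon)^{-\frac13}\right)\le N(\varepsilon,L)\le C\left(\varepsilon^{-\frac1{n+2}}+(L^2\varepsilon)^{-\frac13}\right)\tag{3}$$
*for all $0<\varepsilon\le\varepsilon_0$ and $L_0\le L\le\infty$. The lower bound does not require almost global stability.*

Equivalently, for large $N$, the best error achievable with $N$ regions and gain $L$ has the order
$$N^{-(n+2)}+L^{-2}N^{-3}.$$
For a fixed gain, neither Assumption 1 nor the overshoot constant is needed.

**Corollary 1.** *Let $\gamma$ be any analytic cycle as above, let $0<\varrho<1$, and fix a sufficiently large finite $L$. Consider models of gain at most $L$ with a regular $\varepsilon$-approximation whose $n-1$ nontrivial Floquet multipliers have modulus at most $\varrho$. As $\varepsilon\to0$, their least number of regions has the exact order $\varepsilon^{-1/3}$. This order is attained with almost globally stable cycles.*

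## 3 Synthesis of Almost Globally Stable Limit Cycles

Most of the cycle is approximated by long, highly accurate arcs of single affine systems. Contraction is confined to short, finely partitioned time windows. These parts are then embedded into one continuous vector field.

In this section, $c$ and $C$ denote positive constants depending only on $\gamma$ and on the objects fixed in Section 3.2. Constants which may also depend on the parameters $\sigma,Q_1,Q_2$ of Section 3.3 are written $C'$.

### 3.1 Approximation of Segments of the Cycle

A *block* on $[a,b]$ is a continuous piecewise affine field $F$ on $\mathbb R^n$, together with a solution $x$ of $\dot x=F(x)$ which agrees with $\gamma$ in position and velocity at the times $a$ and $b$.

**Lemma 1 (Arcs).** *Let $2\le m\le n$, and let the smallest singular value of $W_m(a)$ be at least $\delta\in(0,1]$. If $h:=b-a\le c\delta$, there is a block whose field is a single affine map, with matrix $A$, such that*
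$$|x-\gamma|\le \frac{Ch^{m+2}}\delta,\qquad|\dot x-\dot\gamma|\le \frac{Ch^{m+1}}\delta,\qquad\|A\|\le \frac C\delta,$$
*and $|A\gamma^{(k)}(a)|\le C$ for $1\le k<m$.*

*Proof.* Let $u:[a,b]\to\mathbb R^n$ be continuous with $|u|\le R/\delta$. Let $e$ solve $e^{(m+2)}=u$ with an $m$-fold zero at $a$ and a double zero at $b$. Rolle's theorem, applied to each component, gives $|e^{(k)}|\le\sqrt n\,h^{m+2-k}R/\delta$.

Put $x:=\gamma+e$ and $X:=[\dot x,\dots,x^{(m)}]$. If $c$ is small in terms of $R$, then $|e^{(m+1)}|\le1$ and $\|X-W_m\|\le\delta/2$. With the pseudoinverse $X(a)^+$, define $A_u:=\dot X(a)X(a)^+$. Then $\|A_u\|\le C/\delta$, where $C$ does not depend on $R$.

For a suitable $R$ depending only on $\gamma$, the map
$$u\mapsto A_ux^{(m+1)}-\gamma^{(m+2)}$$
therefore sends the ball $|u|\le R/\delta$ into itself. It is continuous, and its image is uniformly Lipschitz. By Schauder's theorem it has a fixed point. Let $A$ be the corresponding matrix.

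The function $\ddot x-A\dot x$ has vanishing $m$-th derivative. Its derivatives of orders $0,\dots,m-1$ vanish at $a$, since $AX(a)=\dot X(a)$. Hence it is zero, and $\dot x-Ax$ is constant. Finally, $A\gamma^{(k)}(a)=x^{(k+1)}(a)$ for $1\le k<m$. $\square$

The *chart at time $\tau$* consists of the coordinates $(s,y)$ given by
$$x=\gamma(\tau)+s\dot\gamma(\tau)+y,\qquad y\perp\dot\gamma(\tau).$$
For $|t-\tau|\le c$, the curve $\gamma$ is a graph $y=Y(s)$, traversed according to $\dot s=u(s)\ge1/2$.

**Lemma 2 (Windows).** *Let $[a,b]$ lie in this range, let $\kappa\ge0$, and let $E$ be an orthogonal projection of the $y$-space. Put $M:=1+\kappa\max|EY''|$, with the maximum taken over the segment. If $\ell\le c$ and $\kappa\ell\le1$, there is a block of the form*
$$F(s,y)=\big(\psi(s),\ \varphi(s)-\kappa Ey\big)\tag{4}$$
*with at most $2\lceil(b-a)/\ell\rceil+2$ regions and gain at most $C(1+\kappa)$, such that $|x-\gamma|\le CM\ell^3$ and $|\dot x-\dot\gamma|\le CM\ell^2$.*

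*Proof.* Divide $[a,b]$ into $\lceil(b-a)/\ell\rceil$ equal intervals. It suffices to treat one of them, whose length is again called $\ell$. On the corresponding $s$-interval, let $\mathcal I$ denote linear interpolation at the endpoints, and let $\hat h$ be the symmetric hat function of height one. Put
$$\varphi_0:=Y'u+\kappa EY,\qquad\psi:=\mathcal Iu+\alpha\hat h,\qquad\varphi:=\mathcal I\varphi_0+\beta\hat h.$$
Then $|\mathcal Iu-u|\le C\ell^2$ and $|\mathcal I\varphi_0-\varphi_0|\le CM\ell^2$.

The travel time $\int ds/\psi$ equals $\ell+O(\ell^3)$ for $\alpha=0$, and its derivative in $\alpha$ is at most $-c\ell$ for small $|\alpha|$. It thus equals $\ell$ for some $|\alpha|\le C\ell^2$. The resulting errors in $s$ and $\dot s$ are $O(\ell^3)$ and $O(\ell^2)$.

The deviation $\xi:=y-Y(s)$ starts at zero and satisfies
$$\dot\xi=-\kappa E\xi+\beta\hat h(s)+O(M\ell^2),$$
where the last term does not depend on $\beta$. The final value of $\xi$ is affine in $\beta$. Its coefficient matrix is symmetric with eigenvalues at least $c\ell$, because $\kappa\ell\le1$. The final value therefore vanishes for some $|\beta|\le CM\ell^2$. The bounds on the errors and on the gain follow.

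At the endpoints, $\psi=u$ and $\varphi=\varphi_0$. Hence the velocities match, and the pieces join continuously. Outside the segment, $\psi$ and $\varphi$ are extended by constants. $\square$

### 3.2 The Fixed Part of the Partition

The following objects do not depend on $\varepsilon$ or $L$. For $x$ near $\Gamma$, let $\gamma(\pi(x))$ be the nearest point of $\Gamma$. For a vector $v$ and $m\ge0$, let $\operatorname{sat}(v,m)$ result from clamping each component of $v$ to $[-m,m]$.

**Lemma 3 (Outer Field).** *There is a $d_0>0$ with the following property. For each $\eta>0$ and each sufficiently small $d>0$, put $U:=\{\operatorname{dist}(\cdot,\Gamma)\le d\}$. Then a continuous piecewise affine field $f_0$ with finitely many regions exists such that:*

1. *$|f_0(x)-\dot\gamma(\pi(x))|\le\eta/2$ on $U$.*
2. *Let $f$ be Lipschitz and equal to $f_0+S$ outside the interior of $U$, where $S$ vanishes at distances greater than $d_0$ from $\Gamma$ and satisfies $S(x)\cdot(x-\gamma(\pi(x)))\le0$. Then $U$ is forward invariant for $f$, and almost every trajectory enters $U$.*

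*Proof.* Remove a thin open tube of radius $2d_0$ around $\Gamma$ from a large closed ball. Every component of the remaining manifold meets the boundary of the tube. By [11, Theorems 2.5 and 8.1], a compact cobordism whose components all meet the lower boundary has a Morse function without critical points of index zero.

Gluing along collars yields a smooth proper function $V\ge0$ which equals $\operatorname{dist}(\cdot,\Gamma)^2$ in the tube, is at least $4d_0^2$ outside it, and equals $|x|^2$ plus a constant for large $|x|$. Off $\Gamma$, it has finitely many critical points, all nondegenerate and none a local minimum. A $C^2$-small change makes $V$ exactly quadratic near each of them.

Let $g:=-\nabla V+\chi_0\,\dot\gamma(\pi(x))$, where the smooth cutoff $\chi_0$ is supported in the tube and equals one near $\Gamma$. Then $\nabla V\cdot g=-|\nabla V|^2$. The field $g$ is affine near the isolated critical points and outside a ball.

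Let $f_0$ interpolate $g$ on a triangulation of a large cube and equal $g$ outside the cube. For small $d$ and a fine triangulation, statement 1 holds and $f_0=g$ near the isolated critical points. By compactness, $\nabla V\cdot f_0<0$ then holds at all other points outside the interior of $U$.

The same inequality holds for $f$, since $\nabla V\cdot S\le0$. Thus $U$ is forward invariant. By LaSalle's principle, a trajectory which never enters $U$ converges to an isolated critical point. It then eventually lies in the stable affine subspace of that point, which has measure zero. The backward flow maps at integer times are Lipschitz, so the corresponding initial states form a null set. $\square$

**Phase function.** Choose two distinct non-flat times $\tau_0,\tau_1$, and let $\tau_2,\tau_3,\dots$ be the finitely many flat times. In the chart at $\tau_k$, the function $\tau_k+s$ is the first-order Taylor polynomial of $\pi$. Blend $\pi$ into this polynomial near each $\gamma(\tau_k)$, and interpolate the result on a fine regular triangulation. Both steps change $\pi$ and its gradient arbitrarily little.

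This gives a polyhedral neighborhood $\Omega$ of $\Gamma$ and a continuous piecewise affine map $\theta:\Omega\to\mathbb R/T\mathbb Z$, with $\theta=\tau_k+s$ on pairwise disjoint balls $B_k$ around the points $\gamma(\tau_k)$. Since $\nabla\pi\cdot\dot\gamma=1$ on $\Gamma$, there is an $\eta>0$ such that all affine pieces of $\theta$ satisfy
$$\tfrac12\le\nabla\theta(x)\cdot v\le2\quad\text{if }\operatorname{dist}(x,\Gamma)\le\eta\text{ and }|v-\dot\gamma(\pi(x))|_\infty\le2\eta.\tag{5}$$

**Funnel.** In the chart at $\tau_0$, use orthonormal coordinates for $y$ and put $w:=|y|_\infty$. For a gain $\Lambda>0$ to be chosen later, define
$$S(x):=-\Lambda\operatorname{sat}\Big(y,\ \max\{0,\min\{w-|s|,\,3\sigma_0-w\}\}\Big).\tag{6}$$
This field has no $s$-component and is supported in $\{|s|\le w\le3\sigma_0\}$. Its regions do not depend on $\Lambda$. Fix $\sigma_0$ so small that the support lies well inside $B_0$ and within distance $d_0$ of $\Gamma$.

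Let $\tilde\Gamma$ be $\Gamma$, or any sufficiently $C^1$-close closed curve through $\gamma(\tau_0)$. For small $\sigma_0$, the field $S$ vanishes near every point of $\tilde\Gamma$ other than $\gamma(\tau_0)$, and $S(\gamma(\tau_0))=0$. Moreover,
$$S(x)\cdot(x-\tilde x)\le0\quad\text{if }\tilde x\text{ is a point of }\tilde\Gamma\text{ nearest to }x.\tag{7}$$
Indeed, on the support of $S$ one has $|\tilde x-\gamma(\tau_0)|\le2|x-\gamma(\tau_0)|\le Cw$. The curve has an arbitrarily small slope over the $s$-axis there, so the $y$-component of $\tilde x$ satisfies $|\tilde y|_1\le w$. Now $S\cdot y\le-|S|_\infty w$ and $|S\cdot\tilde y|\le|S|_\infty w$, which gives (7).

**Tube.** Fix $U\subset\Omega$ and $f_0$ according to Lemma 3, with $d\le\eta$ so small that the following holds. Points of $U$ with phase close to $\tau_k$ lie in $B_k$. Points of $U$ with $|\theta-\tau_0|\le\sigma_0$ lie in $B_0$ and have $w\le\sigma_0$. Finally, fix a continuous piecewise affine function $0\le\chi\le\eta$ which is supported in the interior of $U$ and equals $\eta$ within distance $d/2$ of $\Gamma$.

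### 3.3 Construction of the Dynamics

The construction has parameters $Q_1,Q_2\ge4$ and a small $\sigma>0$, which are fixed in Section 3.4 independently of $\varepsilon$ and $L$. It also has a gain parameter $\mu$, which is sufficiently large and satisfies $\mu\le\varepsilon^{-1/2}$. Throughout, $\varepsilon$ is sufficiently small.

At a flat time $\tau$, Assumption 1 gives
$$\tfrac d{dt}\det W=\det[\dot\gamma,\dots,\gamma^{(n-1)},\gamma^{(n+1)}]\neq0.$$
Hence $W_{n-1}(\tau)$ has full rank, and its range $H$ is the range of $W(\tau)$. Let $E_\tau$ be the orthogonal projection onto the line $H^\perp$. The hyperplane $H$ contains $\dot\gamma(\tau)$ and $\ddot\gamma(\tau)$, so $H^\perp$ lies in the $y$-space and
$$|E_\tau Y''(s)|\le C|s|.\tag{8}$$
By Cramer's rule, the smallest singular value of $W(t)$ is at least $c|t-\tau|$ near $\tau$.

Choose $\delta_0=2^{-k}\sigma$, $k\ge1$, between $\max\{2Q_1/\mu,\ \varepsilon^{1/(n+1)}\}$ and twice this value. The period is covered by consecutive blocks as follows.

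- **Main window.** On $[\tau_1,\tau_1+Q_2/\mu]$, use Lemma 2 in the chart at $\tau_1$ with $\kappa=\mu$ and $E=I$.
- **Shells.** For each flat time $\tau$ and each $\delta\in\{\delta_0,2\delta_0,\dots,\sigma/2\}$, the two intervals $\delta\le\pm(t-\tau)\le2\delta$ are called shells. Each shell begins with a window of duration $Q_1/\mu$ in the chart at $\tau$, with $\kappa=\mu$ and $E=E_\tau$. The rest of the shell is covered by arcs with $m=n$ of duration at most $c(\varepsilon\delta)^{1/(n+2)}$. This duration is at most $c\delta$, as Lemma 1 requires.
- **Cores.** For $n\ge3$, cover $|t-\tau|\le\delta_0$ by arcs with $m=n-1$ of duration at most $c\varepsilon^{1/(n+1)}$. For $n=2$, use Lemma 2 with $\kappa=0$ and $\ell=c\varepsilon^{1/3}$.
- **Remainder.** Cover all other times by arcs with $m=n$ of duration at most $c(\varepsilon\sigma)^{1/(n+2)}$, with $\tau_0$ as an endpoint.

In the windows with $\kappa=\mu$, take $\ell=\min\{1/\mu,\ c(\varepsilon/M)^{1/3}\}$. Here $M\le C\mu$ in the main window, and $M\le C\mu\delta$ in a shell by (8). Using as few arcs as these limits permit gives the following bounds.

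| Part | Gain | Number of regions, up to a factor $C'$ |
|---|---|---|
| Main window | $C\mu$ | $1+(\mu^2\varepsilon)^{-1/3}$ |
| Window of a shell | $C\mu$ | $1+\delta^{1/3}(\mu^2\varepsilon)^{-1/3}$ |
| Arcs of a shell | $C/\delta$ | $1+\delta^{(n+1)/(n+2)}\varepsilon^{-1/(n+2)}$ |
| Core | $C$ | $1+\mu^{-1}\varepsilon^{-1/3}$ |
| Remainder | $C/\sigma$ | $\varepsilon^{-1/(n+2)}$ |

Let block $j$ have the interval $[t_j,t_{j+1}]$, the field $F_j$ with $N_j$ regions, and the gain bound $L_j$ from the table, so that $1\le L_j\le C\mu$. There are $O(\log(1/\varepsilon))$ shells, and the sums over $\delta$ are geometric. Hence
$$\sum_jN_j\le C'\left(\varepsilon^{-1/(n+2)}+(\mu^2\varepsilon)^{-1/3}\right).\tag{9}$$

The solutions of the blocks form a $T$-periodic $C^1$ curve $x^*$ with $|x^*-\gamma|\le\varepsilon$. By Lemmas 1 and 2, $\dot x^*-\dot\gamma$ tends to zero uniformly as $\varepsilon\to0$. By (5), $\theta\circ\gamma$ and $\theta\circ x^*$ are homeomorphisms of the circle with slopes in $[1/2,2]$. For $x\in\Omega$, let $x^\circ$ be the point of $\Gamma^*$ with the same phase as $x$.

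Put $\theta_j:=\theta(\gamma(t_j))$. On the *sector* $\Omega_j:=\{\theta_j\le\theta\le\theta_{j+1}\}$, let $m_j:=\min\{\theta-\theta_j,\theta_{j+1}-\theta\}$. Let $p$ be the piecewise linear function on the circle which takes the values $\dot\gamma(t_j)-f_0(\gamma(t_j))$ at the nodes $\theta_j$. Its Lipschitz constant is at most $C$. The model is defined by
$$\begin{aligned}
f_1&:=f_0+p(\theta)&&\text{on }\Omega,\\
f_2&:=f_1+\operatorname{sat}(F_j-f_1,\ C_*L_jm_j)&&\text{on }\Omega_j,\\
f&:=f_0+\operatorname{sat}(f_2-f_0,\ \chi)+S&&\text{on }\mathbb R^n,
\end{aligned}\tag{10}$$
where the saturation term in the last line is zero outside $U$.

**Lemma 4 (Embedding).** *For suitable constants $C_*$ and $c_*\le1$:*

1. *The field $f$ is continuous, has at most $C\sum_jN_j$ regions, and has gain at most $C(\mu+\Lambda)$. On $\Omega_j$, the matrices of $f-S$ have norm at most $CL_j$.*
2. *In $U$, one has $|f-S|\le C$, and $1/2\le\dot\theta\le2$ along solutions.*
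3. *If $x\in\Omega_j$ and $|x-x^\circ|\le\min\{m_j(x),c_*/\mu\}$, then $f(x)=F_j(x)+S(x)$.*

*In particular, $x^*$ is a regular $\varepsilon$-approximation.*

*Proof.* The function $m_j$ vanishes where two sectors meet, so $f_2$ and $f$ are continuous. Fix a polyhedral partition on whose cells $f_0$, $\chi$, $S$ and, within $\Omega$, a lift of $\theta$ are affine. Cut it by the sectors, and cut sector $j$ by the regions of $F_j$. This gives at most $C\sum_jN_j$ convex cells. On each of them, $f$ is formed from affine maps by a bounded number of maxima and minima, which splits the cell into a bounded number of regions. The gain bounds follow from (10).

Statement 2 follows from (5), Lemma 3 and $\chi\le\eta$, since $S$ does not affect $\dot\theta$.

For statement 3, note that $F_j-f_1$ vanishes at $\gamma(t_j)$ and $\gamma(t_{j+1})$. The point $x$ lies within $Cm_j(x)$ of one of these points. Thus $|F_j(x)-f_1(x)|\le CL_jm_j(x)$, and the first saturation is inactive for large $C_*$. Also $|F_j(x^\circ)-f_0(x^\circ)|\le3\eta/4$ for small $\varepsilon$, because $F_j(x^\circ)$ is the velocity of $x^*$. For small $c_*$, it follows that $|F_j(x)-f_0(x)|\le\eta=\chi(x)$. The second saturation is then inactive as well.

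Consequently, $f=F_j$ near $x^*(t)$ for $t_j<t<t_{j+1}$. Within a window, $x^*$ crosses each boundary of $F_j$ at most once. This proves the last claim. $\square$

### 3.4 Guaranteed Convergence

Let $D(x):=\operatorname{dist}(x,\Gamma^*)$. The main difficulty is that the arcs near a flat time have large gains. The windows of the shells compensate for the expansion which these can cause.

**Lemma 5 (Local Stability).** *For each $\lambda>0$, the parameters $Q_1,\sigma,Q_2$ and constants $K_0,c_0>0$ can be chosen independently of $\varepsilon,\mu,\Lambda$ such that (2) holds with $K=K_0$ whenever $D(x(0))\le c_0/\mu$.*

*Proof.* Put $\xi:=x-x^\circ$. The map $x\mapsto x^\circ$ is Lipschitz and fixes $\Gamma^*$, so $D\le|\xi|\le CD$. Consider a solution as long as $|\xi|\le c_*/\mu$. For small $\sigma$, the *zones* $\{x\in U:|\theta-\tau_k|\le3\sigma\}$, $k\ge1$, lie in the balls $B_k$, where $S=0$.

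Within a zone, $\Gamma^*$ is a graph $y=Y^*(s)$ of bounded slope, and $\xi=y-Y^*(s)$. With $\Delta:=f(x)-f(x^\circ)$, invariance of $\Gamma^*$ gives
$$\dot\xi=\Delta_y-(Y^*)'(s)\,\Delta_s.\tag{11}$$
The saturation levels in (10) are the same at $x$ and $x^\circ$, and $\operatorname{sat}$ is 1-Lipschitz in its first argument. Hence, in sector $j$,
$$|\dot\xi|\le C|\xi|+C|F_j(x)-F_j(x^\circ)|.\tag{12}$$

*Case 1: the remainder.* Within a zone, (12) gives $|\dot\xi|\le(C/\sigma)|\xi|$. Outside the zones, let $\tilde x$ be a nearest point of $\Gamma^*$. For large $\mu$, the segment from $x$ to $\tilde x$ meets only sectors of the remainder. Comparison with the solution through $\tilde x$, together with (7), bounds the upper right derivative of $D$ by $(C/\sigma)D$.

*Case 2: a window with $\kappa=\mu$ and duration $Q/\mu$.* Put $\zeta:=E\xi$. By (4) and (12),
$$|\dot\xi|\le C|\xi|+C\mu|\zeta|.\tag{13}$$
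Where $m_j\ge1/\mu$, Lemma 4 and (11) give the exact equation
$$\dot\xi=-\mu\zeta.\tag{14}$$
The solution spends a time of at most $4/\mu$ in the two end portions where $m_j<1/\mu$. In a complete passage, it obeys (14) for a time of at least $(Q/4-1)/\mu$.

In the main window, $\zeta=\xi$. Thus $|\xi|$ grows there by a factor of at most $C$, and a complete passage multiplies it by at most $Ce^{-Q_2/4}$.

*Case 3: the shells and the core of a flat time $\tau$.* Put $\zeta:=E_\tau\xi$. For an arc starting at a time $a$ in a shell of size $\delta$, Lemma 1 gives
$$|A\gamma^{(k)}(\tau)|\le|A\gamma^{(k)}(a)|+C\delta\|A\|\le C,\qquad1\le k<n.$$
So $A$ is bounded by $C$ on $H$, and (12) becomes
$$|\dot\xi|\le C|\xi|+(C/\delta)|\zeta|.\tag{15}$$

Consider any time interval spent in these shells and the core. Let $\xi_0$ be the initial value of $\xi$, and let $\Xi$ be the maximum of $|\xi|$ on this interval. A shell is traversed in a time of at most $4\delta$. The coefficient of $|\zeta|$ in (13) on the end portions, and the one in (15), have integrals of at most $C$. Under (14), $\zeta$ decays and $\int|\dot\xi|\,dt$ is at most the initial value of $|\zeta|$.

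For a shell entered with the value $\zeta_{\rm in}$ and left with $\zeta_{\rm out}$, Gronwall's inequality therefore yields
$$\int|\dot\xi|\,dt\le C(|\zeta_{\rm in}|+\delta\,\Xi),\qquad|\zeta_{\rm out}|\le Ce^{-Q_1/4}|\zeta_{\rm in}|+C\delta\,\Xi.\tag{16}$$
The first bound also holds for a partial passage. In the core, $\int|\dot\xi|\,dt\le C\delta_0\Xi$.

Fix $Q_1$ such that $Ce^{-Q_1/4}\le1/2$. The sizes of the shells sum to at most $2\sigma$, and only the first and the last passage can be partial. Hence (16) gives $\sum|\zeta_{\rm in}|\le C(|\xi_0|+\sigma\Xi)$, and then
$$\Xi\le C(|\xi_0|+\sigma\Xi).$$
This constant does not depend on $\sigma$. Fix $\sigma$ such that $C\sigma\le1/2$. Then $\Xi\le2C|\xi_0|$.

*Combination of the cases.* One revolution of the phase takes a time of at most $2T$. Hence there is a $K_1\ge1$, independent of $Q_2,\varepsilon,\mu,\Lambda$, with two properties. During at most one revolution, $D$ grows by a factor of at most $K_1$. A full revolution starting at the phase $\tau_1$ multiplies $D$ by at most $K_1e^{-Q_2/4}$.

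Fix $Q_2$ such that the latter factor is at most $e^{-2\lambda T}$. The interval $[0,t]$ contains at least $t/(2T)-2$ such full revolutions, which gives (2) with $K_0:=K_1^2e^{4\lambda T}$. For small $c_0$, this bound keeps $|\xi|$ strictly below $c_*/\mu$, so it holds for all $t\ge0$. $\square$

*Proof of the upper bound in Theorem 1.* By Lemma 3 and (7), almost every trajectory enters $U$ and stays there. By Lemma 4, it subsequently passes from the phase $\tau_0-\sigma_0$ to the phase $\tau_0$.

During this passage, $w\le\sigma_0$, and the saturation level in (6) is $\max\{0,z\}$ with $z:=w+s$. Considering a component of $y$ of maximal modulus gives
$$\dot z\le-\Lambda\max\{0,z\}+C$$
almost everywhere. Initially $z\le0$, so $z\le C/\Lambda$ throughout. Since $\gamma(\tau_0)\in\Gamma^*$, it follows that $D\le C/\Lambda$ at $s=0$. With $\Lambda:=C\mu/c_0$, Lemma 5 applies from this time on. The cycle is thus almost globally stable.

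The gain is now at most $C_1\mu$, with $C_1$ independent of $\mu$ and $\varepsilon$. Choose $\mu:=\min\{L/C_1,\varepsilon^{-1/2}\}$, which is sufficiently large if $L_0$ is large and $\varepsilon_0$ is small. Lemma 4 and (9) give the upper bound in (3). $\square$

## 4 Lower Bounds on the Number of Regions

Let $x^*$ now be an $\varepsilon$-approximation of an arbitrary model (1). It may return to a region many times, so a bound on the duration of one visit is not sufficient. The proofs instead bound the total contribution of each affine map. In this section, $c$ and $C$ depend only on $\gamma$.

### 4.1 Distribution of the Velocity Error

Let $i(t)$ be the least index with $x^*(t)\in P_i$, and put $A(t):=A_{i(t)}$. Define
$$e:=x^*-\gamma,\qquad r_i:=A_i\gamma+b_i-\dot\gamma.$$
The function $\dot e$ is Lipschitz, and
$$\dot e=r_{i(t)}+A(t)e,\qquad\ddot e=\dot r_{i(t)}+A(t)\dot e\quad\text{almost everywhere}.\tag{17}$$
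Here $\dot r_{i(t)}$ denotes $\dot r_i(t)$ for $i=i(t)$, and likewise for higher derivatives. The second identity holds because two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

In a finite-dimensional space of analytic periodic functions, the nonzero elements have a uniformly bounded number of zeros per period. This follows from compactness of the unit sphere and Hurwitz's theorem. Consequently, uniformly in $A_i$ and $b_i$:

**(Z)** The period splits into at most $C$ intervals on which no component of $\dot r_i$ or $\ddot r_i$ changes sign. Each sublevel set of $|r_i|$, or of the modulus of a component of $r_i$, consists of at most $C$ intervals.

**Lemma 6.** *Let $v>0$, and let $G$ be a measurable set of times in one period. Suppose that each $t\in G$ satisfies $|\dot e(t)|>v$, and that $\varepsilon\|A(s)\|\le|\dot e(s)|/40$ for all $s\in[t,t+4\varepsilon/v]$ with $|\dot e(s)|>v/2$. Then the measure of $G$ satisfies*
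$$|G|\le CN\varepsilon/v.$$

*Proof.* Let $t\in G$ and $p:=|\dot e(t)|$. Let $t'$ be the first later time with $|\dot e(t')-\dot e(t)|=p/2$. Until then, the component of $\dot e$ along $\dot e(t)$ is at least $p/2$. Since $|e|\le\varepsilon$, the time $t'$ exists and $t'-t\le4\varepsilon/p$.

On $[t,t']$ one has $p/2\le|\dot e|\le3p/2$, and so $\int_t^{t'}|A\dot e|\,ds\le9p/40$. By (17), $\int_t^{t'}|\dot r_{i(s)}|\,ds\ge p/4$.

Put $\omega(s):=\max\{v,|r_{i(s)}(s)|\}$. On $[t,t']$ one has $\omega\le2|\dot e|\le3p$. Therefore
$$\int_t^{t'}\frac{|\dot r_{i(s)}|}{\omega(s)}\,ds\ge\frac1{12},\qquad s-t\le\frac{12\varepsilon}{\omega(s)}\quad\text{for }s\in[t,t'].$$
Integration over $t\in G$, Fubini's theorem and periodicity give
$$|G|\le144\,\varepsilon\int_0^T\frac{|\dot r_{i(s)}|}{\omega(s)^2}\,ds\le144\,\varepsilon\sum_{i=1}^N\sum_{k=1}^n\int_0^T\frac{|\dot r_{i,k}|}{\max\{v,|r_{i,k}|\}^2}\,ds,$$
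where $r_{i,k}$ is the $k$-th component of $r_i$. Each interval of monotonicity of $r_{i,k}$ contributes at most $4/v$ to the last integral. The claim follows from (Z). $\square$

### 4.2 Regions Required by Accuracy

**Proposition 1.** *Under Assumption 1, every model with an $\varepsilon$-approximation, $\varepsilon\le1$, satisfies $N\ge c\varepsilon^{-1/(n+2)}$, regardless of gain, regularity and stability.*

*Proof.* On an interval where $W$ is invertible, put $A^\circ:=\dot WW^{-1}$ and $\rho:=\gamma^{(n+2)}-A^\circ\gamma^{(n+1)}$. Differentiating $A^\circ W=\dot W$ gives $\dot A^\circ W=[0,\dots,0,\rho]$. If $\rho$ vanished identically, $A^\circ$ would be constant, and by analyticity $\gamma$ would solve a single affine system. Hence there is a compact interval $J$ on which $W$ is invertible and $\rho\neq0$.

Put $a_i:=1+\|A_i\|$. On $J$,
$$(A_i-A^\circ)W=[\dot r_i,\dots,r_i^{(n)}],\qquad\rho=(A_i-A^\circ)\gamma^{(n+1)}-r_i^{(n+1)}.$$
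These identities imply $\max_{1\le k\le n+1}|r_i^{(k)}|\ge ca_i$ at every point of $J$. In addition, $|r_i^{(n+2)}|\le Ca_i$.

Suppose that $|r_i|\le a_iw$ on a subinterval of $J$ of length $\ell\le1$. Taylor's formula and the equivalence of norms on polynomials of degree at most $n+1$ give $c\le C(w\ell^{-(n+1)}+\ell)$. If $\ell$ is below a fixed constant, this implies $\ell\le Cw^{1/(n+1)}$. A longer interval forces $w\ge c$, so the same bound holds. By (Z),
$$\big|\{t\in J:|r_i(t)|\le a_iw\}\big|\le Cw^{1/(n+1)}.\tag{18}$$

Let $B:=\bigcup_i\{t\in J:|r_i(t)|\le41a_i\varepsilon\}$, which is a union of at most $CN$ intervals. On $J\setminus B$, (17) gives $|\dot e|\ge40a_{i(t)}\varepsilon$. For $v>0$, split $J$ into three sets.

1. The times $t$ for which $[t,t+4\varepsilon/v]$ meets $B$ or leaves $J$ have measure at most $CN(\varepsilon^{1/(n+1)}+\varepsilon/v)$, by (18).
2. The other times with $|\dot e|>v$ have measure at most $CN\varepsilon/v$, by Lemma 6.
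3. At the remaining times, $|r_{i(t)}|\le2v$. They have measure at most $CNv^{1/(n+1)}$, by (18).

The choice $v=\varepsilon^{(n+1)/(n+2)}$ yields $|J|\le CN\varepsilon^{1/(n+2)}$. $\square$

### 4.3 Regions Required by Stability

Let $x^*$ be regular, so that $A(t)$ is the Jacobian of $f$ at $x^*(t)$ for almost every $t$. Let $\Phi(t,s)$ be the transition matrix of $\dot\xi=A(t)\xi$, and let $\Pi(t)$ be the orthogonal projection onto $\dot x^*(t)^\perp$.

By dominated convergence and Gronwall's inequality, the solution starting in $x^*(s)+h\xi$ at time $s$ equals $x^*(t)+h\Phi(t,s)\xi+o(h)$. Its distance from the embedded $C^1$ curve $\Gamma^*$ is $h|\Pi(t)\Phi(t,s)\xi|+o(h)$ as $h\downarrow0$. Hence $(K,\lambda)$-stability implies
$$\|\Pi(t)\Phi(t,s)\|\le Ke^{-\lambda(t-s)},\qquad t\ge s.\tag{19}$$

**Proposition 2.** *Let $L\ge1$. If a model of gain at most $L$ has a regular $\varepsilon$-approximation satisfying (19), then*
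$$N\ge c\,\frac{1-e^{-\lambda T}}{K}\,(L^2\varepsilon)^{-1/3}.$$
*Assumption 1 is not needed.*

*Proof.* Put $\beta:=(L^2\varepsilon)^{1/3}$ and $v:=\beta^2/L$, so that $L\varepsilon=\beta v$. Since $N\ge1$ and $K\ge1$, it may be assumed that $\beta$ is below a small constant, in particular $\beta\le1/80$. Lemma 6 then applies to $G:=\{|\dot e|>v\}$ and gives
$$|G|\le CN\beta/L.\tag{20}$$
The proof compares two bounds on the integral of $q(t):=\ddot r_{i(t)}=A(t)\ddot\gamma(t)-\gamma^{(3)}(t)$.

*Accuracy makes $q$ small.* Since $|\ddot r_i|\le CL$, (20) gives $\int_G|q|\,dt\le CN\beta$. Outside $G$, (17) gives $|r_{i(t)}|\le2v$.

Let $g$ be a component of some $r_i$. By (Z), the set $\{|g|\le2v\}$ splits into at most $C$ intervals $[a,b]$ on which $\dot g$ and $\ddot g$ do not change sign. On each of them,
$$\Big(\int_a^b|\ddot g|\,dt\Big)^2=(\dot g(b)-\dot g(a))^2\le|\dot g(b)^2-\dot g(a)^2|\le CL\int_a^b|\dot g|\,dt\le CLv=C\beta^2.$$
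Summation over the intervals, components and regions yields
$$\int_0^T|q|\,dt\le CN\beta.\tag{21}$$

*Stability makes $q$ large.* The periodic function $\ddot\gamma$ solves $\dot\xi=A(t)\xi-q(t)$. Apply variation of constants from a time $s$, multiply by $\Pi(t)$, and let $s\to-\infty$. By (19),
$$|\Pi(t)\ddot\gamma(t)|\le\frac K{1-e^{-\lambda T}}\int_0^T|q|\,dt.\tag{22}$$

Since $\gamma$ is closed, there is a fixed compact interval on which $\dot\gamma$ and $\ddot\gamma$ are linearly independent. If $G$ contains this interval, (20) gives $N\beta\ge c$, and the claim follows. Otherwise the interval contains a time $t$ with $|\dot x^*(t)-\dot\gamma(t)|\le v\le\beta^2$. For small $\beta$, this implies $|\Pi(t)\ddot\gamma(t)|\ge c$. The claim then follows from (21) and (22). $\square$

Propositions 1 and 2 give the lower bound in (3). This completes the proof of Theorem 1.

*Proof of Corollary 1.* The matrix $\Phi(t,s)$ maps $\dot x^*(s)$ to $\dot x^*(t)$. The induced map between the quotient spaces has norm $\|\Pi(t)\Phi(t,s)\|\le e^{L(t-s)}$, and over one period it has spectral radius at most $\varrho$. By Schur triangularization, the $k$-th power of the period map is bounded by $((1+\varrho)/2)^k$ times a constant depending only on $n,L,T,\varrho$. Thus (19) holds with constants independent of the model, and Proposition 2 gives the lower bound.

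For the upper bound, choose $\lambda$ with $e^{-\lambda T}\le\varrho$ and repeat Section 3 with only the two special times $\tau_0,\tau_1$ and a fixed large $\mu$. There are no shells or cores. Cover the remainder by blocks from Lemma 2 with $\kappa=0$ and duration at most $c\varepsilon^{1/3}$, each in the chart at its initial time. These blocks have bounded gain, and $\sum_jN_j=O(\varepsilon^{-1/3})$. Lemmas 4 and 5 and the funnel argument apply unchanged, and (19) bounds the multipliers. $\square$

**Remark 2.** The lower bounds do not use the shape of the regions. They remain valid if $N$ counts only the distinct affine maps which are active on the cycle. In this sense they also apply to vector fields given by ReLU networks of any depth. $\square$

### 4.4 Examples in 2D and 3D

For $\gamma(t)=(\cos t,\ \sin t+0.4\sin2t)$, one finds $\det W=1+2.4\cos t-1.6\cos^3t$, which has four simple zeros. For $\gamma(t)=(\cos t,\sin t,\sin2t)$, one finds $\det W=-6\cos2t$. Neither curve solves an affine system, since two frequencies require dimension four. Theorem 1 gives the following orders of the best error with $N$ regions.

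| Cycle | Fixed gain | Unrestricted gain | Gain needed for the unrestricted order |
|---|---|---|---|
| Planar | $N^{-3}$ | $N^{-4}$ | $N^{1/2}$ |
| Spatial | $N^{-3}$ | $N^{-5}$ | $N$ |

The uniformly traversed circle isolates the effect of stability. One linear system reproduces it without error, but only as a neutrally stable orbit. By Corollary 1, a prescribed multiplier bound $\varrho<1$ at a fixed, sufficiently large gain raises the number of regions from one to the order $\varepsilon^{-1/3}$.

## 5 Conclusion

For generic analytic cycles, the number of regions of an autonomous continuous switching affine model with a uniformly stable regular limit cycle has been determined up to constant factors. Accuracy alone requires the order $\varepsilon^{-1/(n+2)}$, and local exponential stability at gain $L$ requires the order $(L^2\varepsilon)^{-1/3}$. The exact period and convergence from almost every initial state are obtained within the same order.

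The constants depend on the cycle and have not been optimized. The neighborhood on which (2) is established has a radius of order $1/\mu$ and thus shrinks as the gain grows. The synthesis assumes that the curve is known, and it uses general polyhedral partitions in place of the common-center partitions of [3]. Identification from noisy samples and the corresponding bounds for discontinuous models remain open.
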